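\documentclass[journal, twocolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Asymptotic Behavior of Duhem-Type Hysteretic Oscillators with Many Degrees of Freedom under Diminishing Loads}
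\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Duhem-type elements are a standard means of representing plasticity and friction in structural dynamics. An oscillator that contains them typically has a continuum of equilibrium points, so dissipation of energy does not by itself imply that its motion has a limit. Milehins and Marghitu proved convergence for an unforced oscillator with one degree of freedom, one hysteretic element, and monotone restoring forces. This article treats any finite number of degrees of freedom and elements in the presence of an external load. It is assumed that the energy is radially unbounded, that the elements are dissipative (strictly so during loading), and that no free vibration evades both the elements and the viscous damping, which may be absent. The stored energy is either convex (strictly so in the displacement), or real analytic and nondegenerate in a sense that permits several wells. Under these assumptions, a solution converges to an equilibrium point if and only if it does not escape to infinity and the integrals of the load over intervals of length at most one tend to zero. No rate of decay is imposed on the load. For linear structures with positive definite stiffness and Bouc-Wen elements of class I, all solutions converge under all convergent loads if and only if every mode of vibration deforms a hysteretic element or a damper.
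\end{abstract}

\section{Introduction}\label{sec:introduction}

In a Duhem model of hysteresis, the memory of a material is stored in internal variables that obey differential equations driven by the rate of deformation. The Bouc-Wen model \cite{bouc, wen} is a familiar example, and Refs. \cite{visintin, survey} give general accounts of the subject. A structure with such elements can rest in many permanently deformed configurations. A basic question is whether it settles into one of them once the load dies out.

Milehins and Marghitu \cite{MM} studied this question for the oscillator\footnote{Notation and conventions are collected in Appendix \ref{sec:NCF}.}
\begin{equation}\label{eq:MM}
\begin{cases}
\dot{x} = v\\
\dot{z} = v + f_1(z) g_1(v) + f_2(z) g_2(v) \\
\dot{v} = - h_1(x) - h_2(z) - c(x, z, v)
\end{cases}
\end{equation}
with $x, z, v \in \R$ and locally Lipschitz data. In their work, $h_1$ and $h_2$ are increasing homeomorphisms of $\R$ that fix $0$, $z f_1(z) < 0 < z f_2(z)$ for $z \neq 0$, $g_1(v)$ and $g_2(v)$ have the signs of $\max(v, 0)$ and $\min(v, 0)$, respectively, and $v c(x, z, v) \geq 0$. Their main result, Theorem IV.14 in Ref. \cite{MM}, states that each solution of Eq. \eqref{eq:MM} tends to an equilibrium point. Its proof is a case analysis over the quadrants of the $(x, z)$-plane. Several degrees of freedom, external disturbances, and more general Duhem laws are left there as subjects for future work.

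The following model incorporates all three extensions:\footnote{A constant symmetric positive definite mass matrix $M$ is reduced to the identity by using $M^{1/2} x$ as the displacement.}
\begin{equation}\label{eq:main}
\begin{cases}
\dot{x} = v\\
\dot{z} = B v - r(X) \\
\dot{v} = - \nabla U(x) - B^{\top} \sigma(z) - c(X) + w(t)
\end{cases}
\end{equation}
The state is $X = (x, z, v) \in \XX \triangleq \R^N \times \R^m \times \R^N$, where $N \geq 1$ is the number of degrees of freedom and $m \geq 1$ is the number of hysteretic elements. The matrix $B \in \R^{m \times N}$ has nonzero rows and is otherwise arbitrary; $u \triangleq Bv$ is the vector of the rates of elongation of the elements. The forces in the elements are $\sigma(z) \triangleq (\sigma_1(z_1), \ldots, \sigma_m(z_m))$, and $r : \XX \longrightarrow \R^m$ gives their rates of plastic flow. The elastic potential $U : \R^N \longrightarrow \R$ is continuously differentiable, $c : \XX \longrightarrow \R^N$ is a damping force, and the load $w : \R_{\geq 0} \longrightarrow \R^N$ is locally integrable. With $H_i(s) \triangleq \int_0^s \sigma_i$, the energy is
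\begin{equation}
\V(X) \triangleq U(x) + \sum_{i = 1}^m H_i(z_i) + \frac{1}{2} \norm{v}^2
\end{equation}

The basic assumptions are as follows.
\begin{itemize}
\item (A1) $\nabla U$, $\sigma_i$, $r$, and $c$ are locally Lipschitz, $s \sigma_i(s) > 0$ for $s \neq 0$, and $U$ and all $H_i$ are radially unbounded.
\item (A2) For all $X$ and $i$, $\ip{v}{c(X)} \geq 0$, $r(x, z, 0) = 0$, and $z_i r_i(X) \geq 0$. The last inequality is strict if $z_i u_i > 0$.
\item (A3) If $\V$ and $z$ are constant along a solution on $\R_{\geq 0}$ with $w = 0$, then this solution is constant.
\end{itemize}
Assumption (A3) excludes vibrations that neither the elements nor the damping can detect. It is automatic if $B$ is injective, even when $c = 0$. The main theorem also requires \emph{one} of the three conditions below, in which a set is called \emph{pathless} if every continuous path in it is constant.
\begin{itemize}
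\item (S1) $U$ is strictly convex and all $\sigma_i$ are nondecreasing.
\item (S2) $U$ and all $\sigma_i$ are real analytic, and, for all $I \subseteq \{1, \ldots, m\}$ and $q \in \R^m$, the set of critical points of
\[
U_{I, q}(x) \triangleq U(x) + \sum_{i \in I} H_i((Bx)_i - q_i)
\]
is pathless.
\item (S3) $U$ and all $\sigma_i$ are real analytic, every level set of $\nabla U$ is pathless, and the elements are \emph{rate-independent}, that is,
\[
r_i = \varrho_i^{+}(x, z) \max(u_i, 0) + \varrho_i^{-}(x, z) \min(u_i, 0)
\]
with continuous $\varrho_i^{\pm}$.
\end{itemize}
Equation \eqref{eq:MM} satisfies (A1)--(A3) and (S1) with $N = m = 1$, $B = 1$, $U' = h_1$, $\sigma_1 = h_2$, and $r = -f_1 g_1 - f_2 g_2$. Conditions (S2) and (S3) admit buckled and multistable structures. They do not require $r$ or $c$ to be differentiable.

The size of a load on an interval $J$ will be measured by
\begin{equation}
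[w]_J \triangleq \sup \left\{ \left\lVert \int_s^t w \right\rVert : s, t \in J, \ 0 \leq t - s \leq 1 \right\}
\end{equation}
Following Strauss and Yorke \cite{SY}, $w$ is called \emph{diminishing} if $[w]_{[T, +\infty)} \rightarrow 0$ as $T \rightarrow +\infty$. Every load that tends to zero, however slowly, is diminishing. So are the loads in $L^1$ or $L^2$, and rapidly oscillating loads such as $\sin t^2$.

The main result is Theorem \ref{thm:main}: \emph{under (A1)--(A3) and one of (S1)--(S3), a solution of Eq. \eqref{eq:main} converges to an equilibrium point of the unforced system if and only if the load is diminishing and the solution does not escape to infinity.} Escape is impossible if $w$ is integrable, so the case $w = 0$ extends the theorem of Ref. \cite{MM} to arbitrary $N$ and $m$. A load with a nonzero limit $w_{\infty}$ is covered whenever $U(x) - \ip{w_{\infty}}{x}$ satisfies the assumptions, as it always does for Eq. \eqref{eq:MM}.

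Apart from Ref. \cite{MM}, the closest result is that of Ikhouane, Ma\~{n}osa, and Rodellar \cite{IMR}, who proved convergence of the free motion of one mass with one Bouc-Wen element and sufficient viscous damping. Boundedness under integrable loads was obtained for related collision models in Ref. \cite{MM2}. Linear systems with hysteresis in a feedback loop were treated by means of frequency-domain conditions in Ref. \cite{LR}, and by means of storage functions in Ref. \cite{OJ}, where the conclusion is convergence to an invariant set.

The general theory of vanishing perturbations does not yield Theorem \ref{thm:main}. The results in Refs. \cite{SY, sontag03, AC} concern an asymptotically stable equilibrium point; the last of them contains a similar alternative between convergence and escape for a scalar equation. Ref. \cite{MST} shows that limit sets are chain recurrent, which any continuum of equilibrium points is. The convergence theorems for analytic gradient-like systems in Refs. \cite{HT, CJ} impose a rate of decay on the perturbation. In fact, a point that moves back and forth ever more slowly along the curve of equilibrium points of Eq. \eqref{eq:MM} satisfies that equation up to a vanishing error, and it has no limit. The proof must therefore use the fact that the load acts only on the balance of momentum.

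The material is arranged in the following way:
\begin{itemize}
\item Section \ref{sec:existence} contains the energy balance and its consequences.
\item Section \ref{sec:SC} proves a stability estimate under small persistent loads, and then the main theorem.
\item Section \ref{sec:sharp} examines the necessity of several of the hypotheses.
\item Section \ref{sec:BW} characterizes convergence for linear structures with Bouc-Wen elements of class I.
\item Section \ref{sec:conclusions} summarizes the results and lists open questions.
\item Appendix \ref{sec:NCF} fixes the notation and proves an auxiliary lemma on analytic functions.
\end{itemize}

\section{Global Existence, Uniqueness, Boundedness}\label{sec:existence}

From now on, (A1) and (A2) are in force, and a constant is added to $U$ so that $\min U = 0$. Thus, $\V$ is nonnegative and has compact sublevel sets. Write Eq. \eqref{eq:main} as $\dot{X} = G(X) + (0, 0, w)$, and define
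\begin{equation}
\E \triangleq \{ X \in \XX : \nabla U(x) + B^{\top} \sigma(z) = 0 \wedge v = 0 \}
\end{equation}
\begin{equation}
\D(X) \triangleq \ip{\sigma(z)}{r(X)} + \ip{v}{c(X)}
\end{equation}
\begin{equation}
p(X) \triangleq Bx - z
\end{equation}
The vector $p$ consists of the plastic elongations. Its use is suggested by the function $(z - x)^2$ in Ref. \cite{MM}. Along every solution, almost everywhere,
\begin{equation}\label{eq:balance}
\dot{\V} = - \D + \ip{v}{w}, \qquad \dot{p} = r
\end{equation}

\begin{proposition}\label{thm:E}
$\E = G^{-1}(0)$. Moreover, at every point of $\E$, the differential of $\V$ is
\begin{equation}\label{eq:dV}
\dd \V = - \sum_{i = 1}^m \sigma_i(z_i) \, \dd p_i
\end{equation}
\end{proposition}
\begin{proof}
By (A2), $\ip{e}{c(x, z, se)} \geq 0$ for all $e \in \R^N$ and $s > 0$. Letting $s \rightarrow 0$ gives $c(x, z, 0) = 0$. Since also $r(x, z, 0) = 0$, the first claim follows. On $\E$,
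\[
\dd \V = \ip{\nabla U(x)}{\dd x} + \ip{\sigma(z)}{\dd z} = - \ip{\sigma(z)}{B \, \dd x - \dd z}
\]
which is Eq. \eqref{eq:dV}.
\end{proof}

\begin{lemma}\label{thm:D}
$\D \geq 0$. If $\D(X) = 0$, then $\ip{v}{c(X)} = 0$, $r(X) = 0$, and $z_i u_i \leq 0$ for all $i$.
\end{lemma}
\begin{proof}
The terms $\sigma_i(z_i) r_i$ and $\ip{v}{c}$ are nonnegative. If they all vanish, then $z_i r_i = 0$, so $z_i u_i \leq 0$ by (A2), and $r_i = 0$ if $z_i \neq 0$. If $z_i = 0$, then $r_i = 0$ because $r_i$ is continuous, nonnegative for $z_i > 0$, and nonpositive for $z_i < 0$.
\end{proof}

Consequently, $Bv = 0$ and $\ip{v}{c} = 0$ along any solution of the kind described in (A3). Hence, (A3) holds provided that
\begin{equation}\label{eq:direct}
\forall X \in \XX. \; (v \neq 0 \wedge Bv = 0) \Rightarrow \ip{v}{c(X)} > 0
\end{equation}

\begin{theorem}\label{thm:existence}
For every load and every initial state, Eq. \eqref{eq:main} has a unique solution on $\R_{\geq 0}$. The solution is bounded if $w \in L^1$. It is also bounded if $w \in L^2$ and there is $b > 0$ such that $\ip{v}{c(X)} \geq b \norm{v}^2$ for all $X$.
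\end{theorem}
\begin{proof}
Since $G$ is locally Lipschitz, there is a unique maximal solution, and it is global unless it becomes unbounded in finite time (see Appendix C in Ref. \cite{sontag}). Equation \eqref{eq:balance} and $\norm{v}^2 \leq 2 \V$ give
\[
\sqrt{1 + \V(X(t))} \leq \sqrt{1 + \V(X(0))} + \int_0^t \norm{w}
\]
This proves the first two claims. The third follows from $\dot{\V} \leq -b \norm{v}^2 + \ip{v}{w} \leq \norm{w}^2/(4b)$.
\end{proof}

\section{Stability and Convergence}\label{sec:SC}

Throughout this section, (A3) and one of (S1)--(S3) are assumed as well.

The energy balance gives no a priori bound on the total work of a diminishing load. Instead, the argument determines which transitions between states remain possible under arbitrarily small loads that act for arbitrarily long times. It will be shown that all such transitions within a compact set go downward in a certain partial order. This point of view, and the averaging along orbits used below, come from the theory of chain recurrence \cite{conley}.

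Let $\varphi_t$, $t \geq 0$, be the semiflow of the unforced system. For $P \in \XX$, define
\begin{equation}
\W_1(P) \triangleq \int_0^{+\infty} e^{-t} \, \V(\varphi_t(P)) \, dt
\end{equation}
\begin{equation}
\W_2(P) \triangleq \int_0^{+\infty} e^{-t} \norm{z(\varphi_t(P))}^2 \, dt
\end{equation}
and $\Lambda \triangleq (\V, \W_1, \W_2) : \XX \longrightarrow \R^3$. The sublevel sets of $\V$ are compact and positively invariant under $\varphi$, so $\Lambda$ is continuous by dominated convergence. Note that
\begin{equation}\label{eq:LambdaE}
\Lambda = (\V, \V, \norm{z}^2) \quad \text{on } \E
\end{equation}

Let $\mathcal{C} \subseteq \R^3$ be the set of the nonzero vectors whose first nonzero entry is positive. It is convex and closed under addition. Write $Q \prec P$ if $\Lambda(P) - \Lambda(Q) \in \mathcal{C}$, and $Q \preceq P$ if $Q \prec P$ or $Q = P$. Then, $\preceq$ is a partial order on $\XX$, and $Q \preceq P$ implies $\V(Q) \leq \V(P)$.

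\begin{lemma}\label{thm:monotone}
Suppose that $P_j \rightarrow P_{*}$. If $P_{j + 1} \preceq P_j$ for all $j \geq 0$, then $P_{*} \preceq P_0$. If $P_j \preceq P_{j + 1}$ for all $j \geq 0$, then $P_0 \preceq P_{*}$.
\end{lemma}
\begin{proof}
The two claims are symmetric, so consider the first. It is trivial if the sequence is constant. Otherwise, let $l$ be the least index such that $\Lambda_l(P_j)$ is not constant in $j$. This sequence is nonincreasing, so $\Lambda_l(P_{*}) < \Lambda_l(P_0)$, while the preceding entries of $\Lambda(P_{*})$ and $\Lambda(P_0)$ agree.
\end{proof}

\begin{lemma}\label{thm:flow}
$\varphi_{\tau}(P) \preceq P$ for all $P \in \XX$ and $\tau \geq 0$.
\end{lemma}
\begin{proof}
Suppose that $\tau > 0$, and set $Q \triangleq \varphi_{\tau}(P)$. The function $t \mapsto \V(\varphi_t(P))$ is nonincreasing. Thus, $\V(Q) \leq \V(P)$ and $\W_1(Q) \leq \W_1(P)$. If the second inequality is strict, then $Q \prec P$.

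Otherwise, $\V(\varphi_{t + \tau}(P)) = \V(\varphi_t(P))$ for all $t \geq 0$. Being monotone and periodic, the energy is constant along the orbit of $P$, and $\D$ vanishes there. By Lemma \ref{thm:D}, $z_i \dot{z}_i = z_i u_i \leq 0$, so each $z_i^2$ is nonincreasing. Thus, $\W_2(Q) \leq \W_2(P)$, and $Q \prec P$ if this inequality is strict. If it is not, the same reasoning shows that $\norm{z}^2$ is constant along the orbit. Then, each $z_i^2$ is constant, and so is $z$ by continuity. Hence, $Q = P$ by (A3).
\end{proof}

\begin{definition}
Suppose that $K \subseteq \XX$ is compact. A \emph{test sequence} in $K$ is a sequence of solutions $X_n : [0, T_n] \longrightarrow K$ of Eq. \eqref{eq:main}, with arbitrary $T_n \geq 0$, whose loads $w_n$ satisfy $[w_n]_{[0, T_n]} \rightarrow 0$. Write $P \rightsquigarrow_K Q$ if $X_n(0) \rightarrow P$ and $X_n(T_n) \rightarrow Q$ for some test sequence in $K$. The set $K$ is \emph{descending} if $P \rightsquigarrow_K Q$ implies $Q \preceq P$. A point is \emph{regular} if it is the center of a descending closed ball.
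\end{definition}

Passing to a subsequence, or restricting each $X_n$ to a closed subinterval and shifting time, turns a test sequence into a test sequence. The relation $\rightsquigarrow_K$ is closed, by a diagonal argument. A compact subset of a descending set is descending, so the regular points form an open set.

\begin{lemma}\label{thm:noneq}
Every $Y \in \XX \setminus \E$ is regular.
\end{lemma}
\begin{proof}
Since $G(Y) \neq 0$, obtain a unit vector $e$, a number $\mu > 0$, and a closed ball $K$ centered at $Y$ such that $\ip{G}{e} \geq \mu$ on $K$. Suppose that a test sequence $X_n$ realizes $P \rightsquigarrow_K Q$. Then,
\[
\ip{X_n(T_n) - X_n(0)}{e} \geq \mu T_n - (T_n + 1) [w_n]_{[0, T_n]}
\]
The left side is bounded, so $T_n$ is bounded. Pass to a subsequence with $T_n \rightarrow \tau$. Let $L$ be a Lipschitz constant of $G$ on a ball that contains $K$ and the positive orbit of $P$. By Gronwall's inequality, $\norm{X_n(T_n) - \varphi_{T_n}(P)}$ is at most
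\[
\left( \norm{X_n(0) - P} + (T_n + 1) [w_n]_{[0, T_n]} \right) \exp(L T_n)
\]
Thus, $Q = \varphi_{\tau}(P)$, and Lemma \ref{thm:flow} applies.
\end{proof}

A function $X$ is said to have $k$ \emph{$\varepsilon$-fluctuations} if there are times $s_1 < t_1 \leq s_2 < t_2 \leq \cdots \leq s_k < t_k$ such that $\norm{X(t_j) - X(s_j)} \geq \varepsilon$ for all $j$.

\begin{lemma}\label{thm:global}
Suppose that every point of a compact set $K$ is regular. Then, $K$ is descending. Moreover, for every test sequence $X_n$ in $K$ and every $\varepsilon > 0$, the number of $\varepsilon$-fluctuations of $X_n$ is bounded in $n$.
\end{lemma}
\begin{proof}
Fix $X_n$ and $\varepsilon$. By compactness, obtain $\rho \in (0, \varepsilon/2)$ such that $\overline{\mathbb{B}}(Y, 2\rho)$ is descending for all $Y \in K$. Set $t_{n, 0} \triangleq 0$. Let $t_{n, j + 1}$ be the first time after $t_{n, j}$ at which $X_n$ is at the distance $\rho$ from $X_n(t_{n, j})$, if there is such a time. By uniform continuity of $X_n$, the construction ends with some $t_{n, k_n}$. These times divide $[0, T_n]$ into $k_n + 1$ pieces, on each of which $X_n$ stays within $\rho$ of its value at the left endpoint.

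It will be shown that $k_n$ is bounded. Consider the uniformly bounded vectors
\[
\Delta_{n, j} \triangleq \Lambda(X_n(t_{n, j})) - \Lambda(X_n(t_{n, j + 1})), \quad 0 \leq j < k_n
\]
Let $\mathcal{L}$ be the compact set of their limits along sequences of indices with $n \rightarrow +\infty$. If $\mathcal{L} = \emptyset$, then $k_n = 0$ for large $n$. Suppose that $\mathcal{L} \neq \emptyset$. Each element of $\mathcal{L}$ has the form $\Lambda(P') - \Lambda(Q')$, where $P' \in K$, $\norm{P' - Q'} = \rho$, and $P' \rightsquigarrow_{K'} Q'$ with $K' = \overline{\mathbb{B}}(P', 2\rho)$. Since $K'$ is descending and $Q' \neq P'$, $Q' \prec P'$. Thus, $\mathcal{L} \subseteq \mathcal{C}$.

The convex hull of $\mathcal{L}$ is then a compact subset of $\mathcal{C}$, so it does not contain $0$. Obtain a linear functional $\lambda$ such that $\lambda \geq 2$ on $\mathcal{L}$. By the definition of $\mathcal{L}$, if $n$ is large, then $\lambda(\Delta_{n, j}) \geq 1$ for all $j < k_n$. Summation over $j$ gives
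\[
k_n \leq \max_K (\lambda \circ \Lambda) - \min_K (\lambda \circ \Lambda)
\]
as required.

Since $2 \rho < \varepsilon$, the time interval of each $\varepsilon$-fluctuation contains some $t_{n, j}$ with $j \geq 1$ in its interior. This proves the second claim.

Finally, suppose that $X_n$ realizes $P \rightsquigarrow_K Q$. Pass to a subsequence such that $k_n = k$ is constant and $X_n(t_{n, j}) \rightarrow P_j$ for each $j \leq k$. For large $n$, the piece that starts at $t_{n, j}$ is mapped into the descending ball $\overline{\mathbb{B}}(P_j, 2\rho)$. Hence, $Q \preceq P_k \preceq \cdots \preceq P_0 = P$.
\end{proof}

It remains to show that the equilibrium points are regular. The next lemma records the constraint that no load can override.

\begin{lemma}\label{thm:sign}
Suppose that $\nu \in \{-1, 1\}$, that $\nu z_i > 0$ on a compact set $K$, and that $P \rightsquigarrow_K Q$. Then, $\nu (p_i(Q) - p_i(P)) \geq 0$. If the elements are rate-independent and $p_i(Q) = p_i(P)$, then $\abs{z_i(Q)} \leq \abs{z_i(P)}$.
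\end{lemma}
\begin{proof}
Along any solution in $K$, $\nu \dot{p}_i = \nu r_i \geq 0$, which gives the first claim. In the rate-independent case, (A2) shows that $\varrho_i^{+} > 0$ for $z_i > 0$ and $\varrho_i^{-} > 0$ for $z_i < 0$. Thus, there is $\kappa > 0$ such that $\nu r_i \geq \kappa \nu u_i$ at the points of $K$ where $\nu u_i > 0$. The same inequality is trivial where $\nu u_i \leq 0$. Hence, $\nu \dot{z}_i \leq \nu u_i \leq \kappa^{-1} \nu \dot{p}_i$ along any solution in $K$. Integration along a test sequence gives the second claim in the limit.
\end{proof}

\begin{lemma}\label{thm:static}
Suppose that $\emptyset \neq F \subseteq \E$. Then, there is a closed ball $K$ centered at a point of $F$ such that $Q \preceq P$ whenever $P, Q \in F$ and $P \rightsquigarrow_K Q$.
\end{lemma}
\begin{proof}
Choose $Y \in F$ for which $I \triangleq \{ i : z_i(Y) \neq 0 \}$ has the largest cardinality. Let $O$ be an open ball centered at $Y$ on which each $z_i$, $i \in I$, has a constant nonzero sign $\nu_i$. By maximality,
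\begin{equation}\label{eq:zero}
z_j = 0 \text{ on } F \cap O \text{ for all } j \notin I
\end{equation}
By Lemma \ref{thm:sign}, if $K \subseteq O$ is compact and $P \rightsquigarrow_K Q$, then
\begin{equation}\label{eq:signs}
\nu_i (p_i(Q) - p_i(P)) \geq 0 \text{ for all } i \in I
\end{equation}

\emph{The convex case.} Assume (S1). Let $K \subseteq O$ be a closed ball centered at $Y$, and suppose that $P, Q \in F$ and $P \rightsquigarrow_K Q$. Since $\V$ is convex, Eqs. \eqref{eq:dV} and \eqref{eq:zero} give
\[
\V(P) - \V(Q) \geq \sum_{i \in I} \sigma_i(z_i(Q)) (p_i(Q) - p_i(P))
\]
with strict inequality if $x(P) \neq x(Q)$. Each summand is nonnegative by Eq. \eqref{eq:signs}. Thus, either $\V(Q) < \V(P)$, or $x(P) = x(Q)$ and $p_i(P) = p_i(Q)$ for all $i \in I$. In the latter case, $z(P) = z(Q)$ by the definition of $p$ and Eq. \eqref{eq:zero}, so $P = Q$.

\emph{The analytic cases.} Assume (S2) or (S3). By Lemma \ref{thm:analytic}, obtain an open set $O' \subseteq O$ and an analytic embedding $\psi$ of an open ball $\Omega \subseteq \R^k$ such that $\emptyset \neq F \cap O' \subseteq \psi(\Omega)$, and every analytic function on $\Omega$ that vanishes on $A \triangleq \psi^{-1}(F \cap O')$ is zero. If $k = 0$, then $F \cap O'$ is a single point, and any small ball centered at it has the required property. Suppose that $k \geq 1$.

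The equations that define $\E$ and the equations $z_j = 0$, $j \notin I$, are analytic and hold on $\psi(A)$. Therefore, they hold on all of $\psi(\Omega)$. Define $\pi \triangleq (p_i \circ \psi)_{i \in I}$ and $\zeta \triangleq z \circ \psi$. By Eq. \eqref{eq:dV},
\begin{equation}\label{eq:pullback}
\dd (\V \circ \psi) = - \sum_{i \in I} \sigma_i(\zeta_i) \, \dd \pi_i
\end{equation}
Let $l$ and $l'$ be the largest ranks of $\dd \pi$ and $\dd \zeta$ on $\Omega$. Multiply the sum of the squares of the minors of $\dd \pi$ of order $l$ by the corresponding sum for $\dd \zeta$ and $l'$. The product is a nonzero analytic function, so it is nonzero at some $a \in A$. Thus, $\dd \pi$ and $\dd \zeta$ have the constant ranks $l$ and $l'$ near $a$.

By the constant rank theorem, there are coordinates $(\xi, \eta) \in \R^l \times \R^{k - l}$ near $a$, ranging over a product of balls, in which $\pi$ depends only on $\xi$ and is a bi-Lipschitz function of $\xi$. Define
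\[
g \triangleq \V \circ \psi + \sum_{i \in I} \sigma_i(\zeta_i(a)) \, \pi_i
\]
By Eq. \eqref{eq:pullback}, $g$ also depends only on $\xi$, and $\dd g(a) = 0$. Choose $\mu > 0$ such that $\nu_i \sigma_i(\zeta_i(a)) \geq 2 \mu$ for all $i \in I$. Then, for all $y, y'$ in a sufficiently small neighborhood $\Omega'$ of $a$,
\begin{equation}\label{eq:g}
\abs{g(y) - g(y')} \leq \mu \sum_{i \in I} \abs{\pi_i(y) - \pi_i(y')}
\end{equation}

Under (S2), $l = k$. Indeed, otherwise, varying $\eta$ gives a nonconstant path in $\E$ on which $p_i$ equals a constant $q_i$ for $i \in I$, and $z_j = 0$ for $j \notin I$. On this path, the state is determined by $x$, so $x$ traces a nonconstant path of critical points of $U_{I, q}$, contrary to (S2). Under (S3), $l' = k$. Indeed, otherwise, the constant rank theorem gives a nonconstant path in $\E$ on which $z$ is constant, so $x$ traces a nonconstant path in a level set of $\nabla U$. Hence, after shrinking $\Omega'$, $\pi$ is injective on $\Omega'$ under (S2), and $\zeta$ is injective on $\Omega'$ under (S3).

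Since $\psi$ is an embedding, obtain a closed ball $K \subseteq O'$ centered at $\psi(a) \in F$ such that $F \cap K \subseteq \psi(\Omega')$. Suppose that $P, Q \in F$ and $P \rightsquigarrow_K Q$. By Eqs. \eqref{eq:signs} and \eqref{eq:g},
\[
\V(P) - \V(Q) \geq \mu \sum_{i \in I} \abs{p_i(Q) - p_i(P)}
\]
If the sum is positive, then $Q \prec P$. Suppose that it is zero. Under (S2), $P = Q$ by injectivity of $\pi$. Under (S3), $\V(P) = \V(Q)$ by Eq. \eqref{eq:g}, and $\abs{z_i(Q)} \leq \abs{z_i(P)}$ for all $i \in I$ by Lemma \ref{thm:sign}. If one of these inequalities is strict, then $Q \prec P$ by Eqs. \eqref{eq:LambdaE} and \eqref{eq:zero}. Otherwise, $z(P) = z(Q)$, and $P = Q$ by injectivity of $\zeta$.
\end{proof}

\begin{proposition}\label{thm:descending}
Every point of $\XX$ is regular. Consequently, every compact subset of $\XX$ is descending.
\end{proposition}
\begin{proof}
Suppose that the closed set $F$ of the points that are not regular is nonempty. By Lemma \ref{thm:noneq}, $F \subseteq \E$. Let $K$ be the ball given by Lemma \ref{thm:static}. Its center belongs to $F$, so a contradiction will follow once $K$ is shown to be descending.

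Suppose that a test sequence $X_n$ realizes $P \rightsquigarrow_K Q$. For $j \geq 1$, the set
\[
K_j \triangleq \{ Y \in K : \dist(Y, F \cap K) \geq 1/j \}
\]
is descending by Lemma \ref{thm:global}. If infinitely many $X_n$ take all of their values in the same $K_j$, then $Q \preceq P$.

Otherwise, for each $j \geq 1$ and all large $n$, there are a first time $s_{n, j}$ and a last time $t_{n, j}$ at which $\dist(X_n(t), F \cap K) \leq 1/j$. Set $s_{n, 0} \triangleq 0$ and $t_{n, 0} \triangleq T_n$. Then,
\[
s_{n, j - 1} \leq s_{n, j} \leq t_{n, j} \leq t_{n, j - 1}
\]
Pass to a diagonal subsequence such that $X_n(s_{n, j}) \rightarrow P_j$ and $X_n(t_{n, j}) \rightarrow Q_j$ for every $j$. Each of the intervals $[s_{n, j - 1}, s_{n, j}]$ and $[t_{n, j}, t_{n, j - 1}]$ either is a single point or is mapped by $X_n$ into $K_j$. Therefore,
\[
P_j \preceq P_{j - 1}, \qquad Q_{j - 1} \preceq Q_j
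\]
Moreover, $P_j \rightsquigarrow_K Q_j$, by restriction to $[s_{n, j}, t_{n, j}]$.

A subsequence of $(P_j, Q_j)$ converges to a pair $(P_{*}, Q_{*})$ of points of $F \cap K$. Since $\rightsquigarrow_K$ is closed, $P_{*} \rightsquigarrow_K Q_{*}$, and hence $Q_{*} \preceq P_{*}$ by the choice of $K$. Lemma \ref{thm:monotone} now gives
\[
Q = Q_0 \preceq Q_{*} \preceq P_{*} \preceq P_0 = P
\]
Thus, $K$ is descending, which is the desired contradiction. The second claim follows from Lemma \ref{thm:global}.
\end{proof}

\begin{proposition}\label{thm:stability}
For all $R, \varepsilon > 0$, there are $\delta > 0$ and an integer $L$ with the following property. Suppose that $X : \R_{\geq 0} \longrightarrow \XX$ is a solution of Eq. \eqref{eq:main} with $\V(X(0)) \leq R$ and $[w]_{[0, +\infty)} \leq \delta$. Then, $X$ has at most $L$ $\varepsilon$-fluctuations, and
\[
\V(X(t)) \leq \V(X(s)) + \varepsilon \quad \text{for all } 0 \leq s \leq t
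\]
\end{proposition}
\begin{proof}
Set $K \triangleq \{ Y : \V(Y) \leq R + 2 \varepsilon \}$. There is $n \geq 1$ such that every solution $X : [0, T] \longrightarrow K$ with $[w]_{[0, T]} \leq 1/n$ has at most $n$ $\varepsilon$-fluctuations and satisfies $\V(X(T)) \leq \V(X(0)) + \varepsilon$. Indeed, otherwise, one counterexample for each $n$ would form a test sequence in $K$. By Proposition \ref{thm:descending} and Lemma \ref{thm:global}, the numbers of fluctuations would be bounded, so the energy inequality would fail for all large $n$. A subsequence would then give $P \rightsquigarrow_K Q$ with $\V(Q) \geq \V(P) + \varepsilon$, contrary to Proposition \ref{thm:descending}.

Set $\delta \triangleq 1/n$ and $L \triangleq n$. A solution as in the statement cannot reach the level $\V = R + 2 \varepsilon$, since at the first such time its energy would be at most $R + \varepsilon$. Thus, it stays in $K$, and both claims follow by restriction to compact intervals.
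\end{proof}

\begin{remark}
For the oscillator in Eq. \eqref{eq:MM}, $\V$ is positive definite. Proposition \ref{thm:stability} therefore strengthens the Lyapunov stability of the origin, proved in Ref. \cite{MM}, to stability under small persistent loads, although the origin is not asymptotically stable.
\end{remark}

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3) and one of (S1)--(S3) hold, and that $X : \R_{\geq 0} \longrightarrow \XX$ is a solution of Eq. \eqref{eq:main}. Then, the following statements are equivalent:
\begin{enumerate}
\item There exists $X^{*} \in \E$ such that $\lim_{t \rightarrow +\infty} X(t) = X^{*}$.
\item The load $w$ is diminishing and $\liminf_{t \rightarrow +\infty} \norm{X(t)} < +\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $t \geq 0$ and $s \in [0, 1]$,
\begin{equation}\label{eq:window}
X(t + s) - X(t) = \int_t^{t + s} \big( G(X) + (0, 0, w) \big)
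\end{equation}
Suppose that 1) holds. As $t \rightarrow +\infty$, the left side and the integral of $G(X)$ tend to zero uniformly in $s$. Thus, $w$ is diminishing, and 2) holds.

Suppose that 2) holds. Obtain $R > 0$ such that $\V(X(T)) \leq R$ for arbitrarily large $T$. Fix $\varepsilon > 0$, and let $\delta$ be given by Proposition \ref{thm:stability}. Choose $T$ such that $\V(X(T)) \leq R$ and $[w]_{[T, +\infty)} \leq \delta$. Then, the number of $\varepsilon$-fluctuations of $X(T + \cdot)$ is finite, so $\norm{X(t) - X(t')} < \varepsilon$ for all sufficiently large $t$ and $t'$. Since $\varepsilon$ is arbitrary, $X$ has a limit $X^{*}$. Letting $t \rightarrow +\infty$ in Eq. \eqref{eq:window} with $s = 1$ gives $G(X^{*}) = 0$, so $X^{*} \in \E$.
\end{proof}

Combining Theorems \ref{thm:existence} and \ref{thm:main} yields a statement that contains Theorem IV.14 in Ref. \cite{MM}:

\begin{corollary}\label{thm:L1}
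Suppose that (A1)--(A3) and one of (S1)--(S3) hold. Suppose also that $w \in L^1$, or that $w \in L^2$ and $\ip{v}{c(X)} \geq b \norm{v}^2$ for some $b > 0$ and all $X$. Then, every solution of Eq. \eqref{eq:main} converges to some $X^{*} \in \E$. If $w = 0$, then $\V(X^{*}) \leq \V(X(0))$.
\end{corollary}

\begin{remark}
If $N = 1$, then (S2) holds for all analytic $U$ and $\sigma_i$ that satisfy (A1), because $U_{I, q}$ is a nonconstant analytic function of one variable. For any $N$, the condition on $U$ in (S3) holds if $U$ is the sum of $\sum_j x_j^4$ and a polynomial of degree at most three, as for linearly coupled double-well oscillators. Indeed, on a level set of $\nabla U$, each $x_j^3$ equals a polynomial of degree at most two. The polynomial functions on this set thus form a space of dimension at most $3^N$, so the set is finite.
\end{remark}

\section{Sharpness}\label{sec:sharp}

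In this section, only (A1) and (A2) are assumed unless stated otherwise. The first proposition shows that (A3) is necessary in the convex case.

\begin{proposition}\label{thm:A3}
Suppose that $U$ is strictly convex and that every solution with $w = 0$ converges. Then, (A3) holds.
\end{proposition}
\begin{proof}
Suppose that $\V$ and $z$ are constant along an unforced solution $X$. Its limit $(x^{*}, z, 0)$ belongs to $\E$. By Lemma \ref{thm:D}, $Bv = 0$, so $Bx(t) = Bx^{*}$ and
\[
\ip{\nabla U(x^{*})}{x(t) - x^{*}} = - \ip{\sigma(z)}{B(x(t) - x^{*})} = 0
\]
By strict convexity, $U(x(t)) > U(x^{*})$ unless $x(t) = x^{*}$. However, $U(x(t)) + \norm{v(t)}^2/2 = U(x^{*})$. Thus, $X$ is constant.
\end{proof}

The possibility of escape cannot be removed from Theorem \ref{thm:main}, even for the oscillators of Ref. \cite{MM}.

\begin{proposition}\label{thm:escape}
There are an oscillator of the form given by Eq. \eqref{eq:MM} and a load $w(t) \rightarrow 0$ under which a solution satisfies $\norm{X(t)} \rightarrow +\infty$.
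\end{proposition}
\begin{proof}
Let $h_1$ and $h_2$ be the identity, $c = 0$, $f_2(z) = -f_1(z) = z e^{-z^2}$, $g_1(v) = \max(v, 0) e^{-v^2}$, and $g_2(v) = \min(v, 0) e^{-v^2}$. Then, $r(z, v) = z \abs{v} e^{-z^2 - v^2}$, so $\abs{r} \leq e^{-(z^2 + v^2)/2}$. Define
\[
y(t) \triangleq \sqrt{t + 100} \, \sin (\sqrt{2} \, t)
\]
and note that $y^2 + \dot{y}^2 \geq t + 99$ and $\ddot{y} + 2y \rightarrow 0$. Let $q$ solve $\dot{q} = r(y - q, \dot{y})$ with $q(0) = 0$. As long as $\abs{q} \leq 1$, $(y - q)^2 + \dot{y}^2 \geq (t + 100)/2$, and hence $\abs{\dot{q}} \leq e^{-(t + 100)/4}$. The integral of this bound is less than one. Thus, $\abs{q} < 1$ at all times, and $q$ has a limit $q_{\infty}$. The function $X \triangleq (y + q_{\infty}, y - q, \dot{y})$ escapes to infinity, and it is a solution for the load $w \triangleq \ddot{y} + 2y + q_{\infty} - q$, which tends to zero.
\end{proof}

The next proposition concerns the level sets of $\nabla U$. It uses the familiar idea of dither: a small vibration relaxes the hysteretic forces, which allows the structure to be moved at almost no cost.

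\begin{proposition}\label{thm:dither}
Suppose that the set of critical points of $U$ is not pathless. Then, there is a piecewise continuous load $w(t) \rightarrow 0$ under which Eq. \eqref{eq:main} has a bounded solution without a limit.
\end{proposition}
\begin{proof}
Let $\Gamma : [0, 1] \longrightarrow \R^N$ be a path of critical points with $\Gamma(0) \neq \Gamma(1)$. For $k \geq 1$, choose a smooth path $\Gamma_k : [0, 1] \longrightarrow \R^N$ that equals $\Gamma(0)$ near both endpoints, passes through $\Gamma(1)$, and stays within $1/k$ of the image of $\Gamma$. Choose $e \in \R^N$ such that $0 < \abs{(Be)_i} \leq 1/8$ for all $i$.

The displacement is prescribed in consecutive stages. Stage $k$ consists of $L_k$ periods of length $2 \pi$. With time measured from the start of the stage,
\[
x(t) \triangleq \Gamma_k \left( \frac{t}{2 \pi L_k} \right) + \frac{1 - \cos t}{k} \, e
\]
Each stage begins and ends at $\Gamma(0)$ with zero velocity, so $v \triangleq \dot{x}$ is continuous and piecewise smooth. Let $z$ solve $\dot{z} = Bv - r(x, z, v)$ with $z(0) = 0$. By (A2), $\abs{z_i}$ grows at a rate of at most $\abs{u_i}$, so $z$ exists globally. Take $L_k$ so large that the first two time derivatives of the first term of $x$ have norm at most $1/k$, and the integral of each $\abs{u_i}$ over each period is at most $1/k$.

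Consider a period of stage $k$ at whose start $\norm{z}_{\infty} \leq 4/k$. Throughout this period, $\norm{z}_{\infty} \leq 5/k$, so $X$ lies in a compact set that does not depend on $L_k$. Fix $i$. If $\abs{z_i} \leq 1/k$ at some time in the period, then $\abs{z_i} \leq 2/k$ at its end. Otherwise, $\nu z_i > 1/k$ throughout the period for some sign $\nu$. If $L_k$ is large, then $\nu u_i \geq \abs{(Be)_i}/(4k)$ on a subinterval of length $2 \pi/3$. By (A2) and compactness, the integral of $\nu r_i$ over the period is at least $2 \eta_k$, where $\eta_k > 0$ does not depend on $L_k$, on $i$, or on the period. The integral of $u_i$ over the period is $O(1/L_k)$. Thus, if $L_k$ is large, $\abs{z_i}$ decreases by at least $\eta_k$.

In either case, if $\abs{z_i} = s$ at the start of the period, then $\abs{z_i} \leq \max(2/k, s - \eta_k)$ at its end. Require also that $L_k \eta_k \geq 4/k$. It follows that if stage $k$ starts with $\norm{z}_{\infty} \leq 4/k$, then $\norm{z}_{\infty} \leq 5/k$ during the stage, and $\norm{z}_{\infty} \leq 2/k \leq 4/(k + 1)$ at its end. By induction, $z(t) \rightarrow 0$.

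By construction, $X$ is bounded, and $v$, $\dot{v}$, and $\nabla U(x)$ tend to zero. Since $c(x, z, 0) = 0$, the load
\[
w \triangleq \dot{v} + \nabla U(x) + B^{\top} \sigma(z) + c(X)
\]
tends to zero. The function $X$ is a solution for this load, and both $\Gamma(0)$ and $\Gamma(1)$ are limit points of $x$.
\end{proof}

\begin{corollary}\label{thm:criterion}
Suppose that (A1), (A2), and Eq. \eqref{eq:direct} hold, and that $U(x)/\norm{x} \rightarrow +\infty$ as $\norm{x} \rightarrow +\infty$. Suppose also that either $U$ is convex and all $\sigma_i$ are nondecreasing, or $U$ and all $\sigma_i$ are real analytic and the elements are rate-independent. Then, the following statements are equivalent:
\begin{enumerate}
\item Every level set of $\nabla U$ is pathless.
\item Under every load that has a finite limit, every bounded solution of Eq. \eqref{eq:main} converges.
\end{enumerate}
\end{corollary}
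\begin{proof}
For any $w_{\infty} \in \R^N$, replacing $U(x)$ with $U(x) - \ip{w_{\infty}}{x}$ and $w$ with $w - w_{\infty}$ leaves the solutions unchanged, and the new system satisfies (A1)--(A3). If 1) fails, then Proposition \ref{thm:dither} applies for some $w_{\infty}$, so 2) fails. Suppose that 1) holds. A differentiable convex function that is affine on a segment has a constant gradient there, so $U$ is strictly convex if it is convex. Thus, the new system satisfies (S1) or (S3), and 2) follows from Theorem \ref{thm:main}.
\end{proof}

\section{The Bouc-Wen Oscillator}\label{sec:BW}

A common model of a yielding structure consists of a linear system and several Bouc-Wen elements. After each internal variable is rescaled as in Section V of Ref. \cite{MM}, the model reads
\begin{equation}\label{eq:BW}
\begin{cases}
\ddot{x} + C \dot{x} + S x + B^{\top} \sigma(z) = w(t) \\
\dot{z}_i = u_i - \beta_i \abs{z_i}^{n_i - 1} z_i \abs{u_i} - \gamma_i \abs{z_i}^{n_i} u_i
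\end{cases}
\end{equation}
Here, $u = B \dot{x}$, $\sigma_i(z_i) = k_i z_i$ with $k_i > 0$, $n_i \geq 1$, $S$ is symmetric positive definite, and $C$ is symmetric positive semidefinite. The elements are assumed to be of class I in the sense of Ref. \cite{IMR}, that is, $-\beta_i < \gamma_i \leq \beta_i$.

Equation \eqref{eq:BW} is an instance of Eq. \eqref{eq:main} with $U(x) = \ip{x}{Sx}/2$, $c(X) = Cv$, and
\begin{equation}\label{eq:BWsign}
z_i r_i = \abs{z_i}^{n_i} \left( \beta_i \abs{z_i u_i} + \gamma_i z_i u_i \right)
\end{equation}
Thus, (A1), (A2), and (S1) hold. For this model, (A3) reduces to an algebraic condition, and the same condition rules out escape.

\begin{theorem}\label{thm:BW}
For the system given by Eq. \eqref{eq:BW}, with the parameters described above, the following statements are equivalent:
\begin{enumerate}
\item No eigenvector of $S$ belongs to $\mathcal{N} \triangleq \ker B \cap \ker C$.
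\item Every solution with $w = 0$ converges.
\item Whenever $w_{\infty} \in \R^N$ and $w - w_{\infty}$ is diminishing, every solution converges to a point $(x_{\infty}, z_{\infty}, 0)$ such that $S x_{\infty} + B^{\top} \sigma(z_{\infty}) = w_{\infty}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, 3) implies 2). If $0 \neq e \in \mathcal{N}$ and $Se = \omega^2 e$, then $x = e \cos \omega t$ and $z = 0$ form a nonconstant periodic unforced solution. Thus, 2) implies 1).

Assume 1). A translation of $x$ by $S^{-1} w_{\infty}$ reduces 3) to the case $w_{\infty} = 0$. Note that, on any nondegenerate interval,
\begin{equation}\label{eq:obs}
(\ddot{y} = -Sy \text{ and } y(t) \in \mathcal{N} \text{ for all } t) \Rightarrow y = 0
\end{equation}
Indeed, the span of the values of $y$ is a subspace of $\mathcal{N}$ that contains the values of $\ddot{y}$. It is therefore invariant under $S$, and it would contain an eigenvector if it were nonzero.

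If $\V$ and $z$ are constant along an unforced solution, then $v \in \mathcal{N}$ by Lemma \ref{thm:D}, and differentiation of the equation of motion gives $\ddot{v} = -Sv$. By Eq. \eqref{eq:obs}, $v = 0$, so (A3) holds. By Theorem \ref{thm:main}, it remains to exclude $\norm{X(t)} \rightarrow +\infty$.

By Eq. \eqref{eq:BWsign}, $z_i \dot{z}_i \leq 0$ if $z_i u_i \leq 0$, and
\[
z_i \dot{z}_i = z_i u_i \left( 1 - (\beta_i + \gamma_i) \abs{z_i}^{n_i} \right)
\]
if $z_i u_i > 0$. Thus, $\abs{z_i}$ cannot increase while it exceeds $(\beta_i + \gamma_i)^{-1/n_i}$, and $z$ is bounded.

Suppose that $\norm{X(t)} \rightarrow +\infty$. Then, the energy tends to infinity, so there are times $t_j \rightarrow +\infty$ such that $\V(X(t_j + 1)) \geq \V(X(t_j))$. Define $J_j \triangleq [t_j, t_j + 1]$,
\[
\rho_j \triangleq \norm{(x(t_j), v(t_j))}, \qquad W_j(t) \triangleq \int_{t_j}^t w
\]
Then, $\rho_j \rightarrow +\infty$ and $\sup_{J_j} \norm{W_j} \rightarrow 0$. Pass to a subsequence such that $(x(t_j), v(t_j))/\rho_j$ converges. Since $z$ is bounded, Gronwall's inequality shows that $(x, v)(t_j + \cdot)/\rho_j$ converges uniformly on $[0, 1]$ to $(\xi, \dot{\xi})$, where $\xi$ is a nonzero solution of
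\[
\ddot{\xi} + C \dot{\xi} + S \xi = 0
\]

Integration by parts and the equation of motion give
\[
\begin{aligned}
\int_{J_j} \ip{v}{w} = {} & \left( \ip{v}{W_j} - \tfrac{1}{2} \norm{W_j}^2 \right) \Big|_{t = t_j + 1} \\
& + \int_{J_j} \ip{Sx + Cv + B^{\top} \sigma(z)}{W_j}
\end{aligned}
\]
The right side is $o(\rho_j)$. By Eq. \eqref{eq:balance} and the choice of $t_j$,
\begin{equation}\label{eq:smallD}
\int_{J_j} \D = o(\rho_j)
\end{equation}
Since $\D \geq \ip{v}{Cv}$, division by $\rho_j^2$ yields $C \dot{\xi} = 0$ on $[0, 1]$.

Fix $\theta > 0$. Considering the cases $\abs{z_i} \leq \theta$ and $\abs{z_i} > \theta$ separately gives
\[
\abs{r_i} \leq 2 \beta_i \theta^{n_i} \abs{u_i} + \frac{\D}{k_i \theta}
\]
Since $u = O(\rho_j)$ on $J_j$ and $\theta$ is arbitrary, Eq. \eqref{eq:smallD} implies that $\int_{J_j} \norm{r} = o(\rho_j)$. Hence, uniformly for $t \in J_j$,
\[
B(x(t) - x(t_j)) = z(t) - z(t_j) + \int_{t_j}^t r = o(\rho_j)
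\]
Thus, $B \dot{\xi} = 0$ on $[0, 1]$. Equation \eqref{eq:obs}, applied to $y = \dot{\xi}$, gives $\dot{\xi} = 0$. Then, $S \xi = 0$, so $\xi = 0$, which is a contradiction.
\end{proof}

If $N = 1$, then statement 1) always holds. Theorem \ref{thm:BW} thus covers all of class I without any viscous damping, including the cases $\gamma = \beta$ and $n = 1$ that are not treated in Ref. \cite{MM}. Statement 1) also holds for an undamped shear building of any height with a single hysteretic element at its base. In that case, $S$ is tridiagonal with nonzero entries next to the diagonal, so every eigenvector has a nonzero first entry.

\section{Conclusions and Future Work}\label{sec:conclusions}

Under (A1)--(A3) and any one of (S1)--(S3), the convergence theorem of Ref. \cite{MM} extends to arbitrary finite networks of Duhem-type elements. For solutions that do not escape to infinity, the diminishing loads are exactly those that preserve convergence to an equilibrium point. For linear structures with positive definite stiffness and Bouc-Wen elements of class I, a condition on the modes of vibration is necessary and sufficient for the convergence of all solutions under all such loads.

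The constants in Proposition \ref{thm:stability} are obtained by compactness, and it would be useful to estimate them. Other questions that are not settled here include the rate of convergence of the free motion, the stability of individual equilibrium points with residual hysteretic forces, and the case of stored energies that are neither convex nor analytic. Unlike the results of Ref. \cite{MM}, the present proofs have not been checked in a proof assistant.

\appendices

\section{Notation, Conventions, Foundations}\label{sec:NCF}

\begin{definition}
$\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ are the Euclidean inner product and norm, $\norm{\cdot}_{\infty}$ is the maximum norm, and $\dist$ is the Euclidean distance from a point to a set. $\overline{\mathbb{B}}(Y, \rho)$ is the closed ball with the center $Y$ and the radius $\rho$; all balls have positive radii. For $P \in \XX$, $x(P)$ and $z(P)$ are the corresponding components of $P$. A function is radially unbounded if it tends to $+\infty$ with the norm of its argument. $L^1$ and $L^2$ refer to the interval $\R_{\geq 0}$.
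\end{definition}

\begin{definition}
A solution of Eq. \eqref{eq:main} on an interval is a locally absolutely continuous function that satisfies the equation almost everywhere. The interval may consist of one point. A solution is unforced if $w = 0$, and it escapes to infinity if $\norm{X(t)} \rightarrow +\infty$ as $t \rightarrow +\infty$.
\end{definition}

\begin{definition}
An analytic embedding is a real analytic immersion that is a homeomorphism onto its image. A ball in $\R^0$ is a point, and a minor of order zero equals one.
\end{definition}

The lemma below uses the identity theorem and the analytic implicit function theorem \cite{KP}. Its proof is the classical reduction of dimension that underlies Morse's theorem on critical values \cite{morse}.

\begin{lemma}\label{thm:analytic}
Suppose that $F \subseteq \R^n$, that $O \subseteq \R^n$ is open, and that $F \cap O \neq \emptyset$. Then, there are an open set $O' \subseteq O$, an integer $k \geq 0$, an open ball $\Omega \subseteq \R^k$, and an analytic embedding $\psi : \Omega \longrightarrow \R^n$ such that
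\begin{equation}\label{eq:chart}
\emptyset \neq F \cap O' \subseteq \psi(\Omega)
\end{equation}
and every analytic function on $\Omega$ that vanishes on $A \triangleq \psi^{-1}(F \cap O')$ is identically zero.
\end{lemma}
\begin{proof}
Equation \eqref{eq:chart} can be satisfied with $k = n$ by the inclusion of a small ball. Among all choices that satisfy it, take one with the least $k$. Suppose that a nonzero analytic function $g$ on $\Omega$ vanishes on $A$. Then, $k \geq 1$. Since $\Omega$ is connected, at each of its points some partial derivative of $g$ is nonzero. Let $j \geq 1$ be the least order of a partial derivative that is nonzero at some point $a \in A$. Then, there is a partial derivative $\tilde{g}$ of order $j - 1$ that vanishes on $A$ and satisfies $\dd \tilde{g}(a) \neq 0$.

By the implicit function theorem, the zero set of $\tilde{g}$ in some open neighborhood $\Omega_1$ of $a$ is the image of an analytic embedding $\chi$ of an open ball in $\R^{k - 1}$. Obtain an open set $O'' \subseteq O'$ such that $\psi(a) \in O''$ and $\psi^{-1}(O'') \subseteq \Omega_1$. Then, $O''$ and $\psi \circ \chi$ satisfy Eq. \eqref{eq:chart}, contrary to the minimality of $k$.
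\end{proof}

\end{document}
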